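# Sharp Stability Thresholds for Bayesian Quantized-Innovation Control of Generic Single-Output Systems with Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stabilizable and detectable linear plant of any dimension, with log-concave noise and a scalar output. Its sensor reports only which of $N$ intervals contains the current output, and the intervals are chosen from the exact Bayesian predictive law. Let $M$ be the product of the moduli of the unstable eigenvalues and $\rho$ the largest modulus. We prove two sharp results for plants in which no ratio of distinct unstable eigenvalues is a root of unity. First, the sign of the innovation stabilizes the plant in mean square whenever $M<\sqrt e$. Under nondegenerate Gaussian disturbances it fails whenever $\rho\ge\sqrt e$. The constant is therefore the best possible, and the threshold predicted by the customary Gaussian approximation is too large. Second, equiprobable intervals keep the $\eta$-th moment bounded, for $1\le\eta\le2$, if $M<N$ and $\rho^\eta<N$. Under such Gaussian disturbances,ance both conditions are necessary. Without the assumption on eigenvalue ratios, we show that Lloyd–Max quantization stabilizes the plant two bits above the data-rate limit, and that a dithered quantizer has error covariance bounded by a modified Riccati recursion.

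## I. Introduction

The sensors of a networked control system are often far weaker than the controller to which they report. The simplest digital sensor compares its current measurement with a few thresholds and transmits the outcome.

For powerful sensors, stabilizability is well understood. The rate must exceed $\log_2M$, where $M$ is the product of the moduli of the unstable eigenvalues, and this limit can be approached [2]–[4]. For partially observed plants, these schemes let the encoder store unquantized outputs and form a state estimate from them.

A sensor that only makes comparisons cannot do so. The standard alternative is to quantize the *innovation*, the difference between the output and its prediction from past messages [5]. With one bit, this is the sign-of-innovation scheme of Ribeiro et al. [6]; see [7] for more levels. Its usual analysis treats every predictive law as Gaussian. This leads to a modified Riccati recursion, which is bounded when $M<(1-2/\pi)^{-1/2}=1.6589\ldots$ [9].

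Sukhavasi and Hassibi [8] showed that these laws are not Gaussian and developed the exact Bayesian filter. They noted that no algorithm with provable error performance was known for partially observed states in this architecture, and called this an important problem. More recently, Li et al. [10] gave information-theoretic stability conditions for nonlinear sensors, for noiseless dynamics and under regularity assumptions on the posterior.

Khina et al. [1] observed that interval quantization keeps the posterior log-concave. They used this to show that Lloyd–Max quantization is greedily optimal for a scalar, fully observed plant. They proposed partially observed plants with scalar outputs as future work.

In this work, we use log-concavity to determine when the exact Bayesian scheme works for such plants. The setting is given in Sec. II and the main theorems in Sec. III. They assume log-concave noise and a *cycle-free* plant, one in which no ratio of distinct unstable eigenvalues is a root of unity. The converses assume nondegenerate Gaussian disturbances.

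We prove that the sign of the innovation gives mean-square stability whenever $M<\sqrt e=1.6487\ldots$, in every dimension, and that no larger constant is valid. For $N$ equiprobable cells we find the exact stability region for each moment of order between one and two. For the first moment the region is $M<N$, so this rule, which has no tuning parameters, attains the data-rate limit.

To that end, we show in Sec. IV that stability follows from the decay of $k$-dimensional posterior volumes in a static problem, for each $k$. For the sign rule, the case $k=1$ produces the constant $\sqrt e$, and Grünbaum's inequality handles $k\ge3$. For $k=2$ that inequality is too weak, and we prove an entropy inequality for planar centroid cuts to take its place. The converses appear in Sec. V.

In Sec. VI we drop the cycle-free assumption, treat the Lloyd–Max rule, and give an explicit cost bound. Sec. VII discusses what remains open.

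## II. Problem Setup

We write $[i:j]=\{i,\dots,j\}$ and $\ell^t=(\ell_0,\dots,\ell_t)$. The plant is

$$X_{t+1}=AX_t+BU_t+W_t,\qquad Y_t=CX_t+V_t,\qquad t\ge0,$$

with a vector state $X_t$ and a scalar output $Y_t$. The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable.

A law is *log-concave* if it has a log-concave probability density function (PDF) on the affine hull of its support. The variables $X_0,W_0,V_0,W_1,\dots$ are independent, zero-mean and log-concave, and $X_0$ has a PDF. The sequences $\{W_t\}$ and $\{V_t\}$ are each identically distributed, with possibly singular covariances $\Sigma_W$ and $\sigma_V^2$.

Let $\lambda_1,\dots,\lambda_n$, $n\ge1$, be the eigenvalues of $A$ of modulus at least one, listed with multiplicity in order of decreasing modulus. We call them unstable and set

$$\rho=|\lambda_1|,\qquad M=|\lambda_1\cdots\lambda_n|.$$

We use coordinates $X=(X^u,X^s)$ in which $A=\operatorname{diag}(A_u,A_s)$ and $C=(C_u,C_s)$, where $A_u$ carries the unstable eigenvalues.

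**Definition 1** (Cycle-free plant; cf. [11]). The plant is *cycle-free* if no ratio of two distinct unstable eigenvalues is a root of unity.

*Remark 1.* Almost every $A$ is cycle-free. Jordan blocks are allowed.

The channel is noiseless and has fixed rate $R=\log_2N$, $N\ge2$. At time $t$, thresholds determined by $\ell^{t-1}$ divide the line into $N$ intervals, or *cells*. The sensor sends the index $\ell_t$ of the cell containing $Y_t$. The action $U_t$ is a function of $\ell^t$, and we write $\hat X_t=\mathbb E[X_t\mid\ell^t]$.

**Definition 2** (Stability). For $\eta\in[1,2]$, a scheme is *$\eta$-stable* if $\sup_t\mathbb E|X_t-\hat X_t|^\eta<\infty$. The case $\eta=2$ is mean-square stability.

## III. Bayesian Threshold Control

### A. Quantizer Design

We consider three rules for choosing the cells from the *predictive law*, the law of $Y_t$ given $\ell^{t-1}$.

- **Sign rule:** $N=2$, and the threshold is the predictive mean.
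- **Equiprobable rule:** every cell has predictive probability $1/N$. For $N=2$ this is the median test used in Horstein's feedback code [12].
- **Lloyd–Max rule:** the cells minimize the mean squared quantization error under the predictive law.

### B. Controller Design

**Algorithm 1** (Bayesian threshold control).

***Initialization.*** Fix a rule and a gain $K$ such that $A-BK$ is stable.

***Observer/Encoder.*** At time $t$, compares $Y_t$ with the thresholds that the rule assigns to the predictive law, and sends $\ell_t$.

***Controller/Decoder.*** At time $t$, conditions on $\ell_t$, applies $U_t=-K\hat X_t$, and computes the next predictive law.

*Remark 2* (Separation). The rules commute with translations, so the indices and estimation errors do not depend on the actions. We therefore take $U_t\equiv0$ in all proofs. In closed loop,

$$X_{t+1}=(A-BK)X_t+BK(X_t-\hat X_t)+W_t ,$$

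so $\eta$-stability implies $\sup_t\mathbb E|X_t|^\eta<\infty$. The reverse implication holds under any controller, by Jensen's inequality.

**Theorem 1** (Sign of the innovation). *If the plant is cycle-free and $M<\sqrt e$, then the sign rule is mean-square stable. If $W_t$ is nondegenerate Gaussian and $\rho\ge\sqrt e$, then it is not.*

**Corollary 1.** *Let the plant be cycle-free, with exactly one eigenvalue strictly outside the unit circle, and let $W_t$ be nondegenerate Gaussian. Then the sign rule is mean-square stable if and only if $\rho<\sqrt e$.*

In particular, for a scalar Gaussian plant with $A=1.65$, the recursion of [6] converges while the error of the exact filter diverges.

**Theorem 2** (Equiprobable cells). *Let the plant be cycle-free and $\eta\in[1,2]$. The equiprobable rule is $\eta$-stable if*

$$M<N\qquad\text{and}\qquad\rho^\eta<N .$$

*If $W_t$ is nondegenerate Gaussian, both conditions are necessary.*

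The proofs use the following known facts.

**Assertion 1** (Log-concave laws [13]–[16]).

(a) *Log-concavity is preserved by independent products, affine maps, conditioning on convex sets and weak limits. Marginals of log-concave functions are log-concave.*

(b) *(Grünbaum's inequality.) If $Y$ has a log-concave PDF on $\mathbb R$, then $1/e\le\Pr(Y>\mathbb EY)\le1-1/e$.*

(c) *If this $Y$ has zero mean and unit variance, then $\mathbb EY^4\le9$, and $\Pr(|Y|>y)\le ce^{-y/c}$ for a universal constant $c$.*

(d) *For a log-concave PDF $f$ on $\mathbb R^k$ with covariance $\Sigma$ and differential entropy $h$, the quantities $(\det\Sigma)^{1/2}$, $1/\|f\|_\infty$ and $e^h$ agree up to factors depending only on $k$.*

As in [1], fixing the indices confines the initial state and the noises to a polyhedron. Hence any finite collection of states and outputs is jointly log-concave given $\ell^t$. Each predictive law has a PDF, because $X_0$ has one and $CA^t\ne0$.

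## IV. Achievability

In this section the rule is either the sign rule or the equiprobable rule. Every index then has conditional probability at least $1/(eN)$.

### A. Reduction to a Static Problem

When the posterior is much longer in $k$ directions than in the others, most outputs are nearly noiseless linear functions of those $k$ coordinates. The following definition describes the limit.

**Definition 3** (Static experiment). A *$(k,m,j)$-experiment* is a log-concave vector $(Z,Y_0,\dots,Y_{m-1})$ such that $Z\in\mathbb R^k$ has zero mean and identity covariance, every $Y_t$ has positive variance, and $Y_t$ is a linear function of $Z$ for all but at most $j$ times $t$. The times at which it is such a function are called *exact*. We apply the rule to $Y_0,Y_1,\dots$ in turn and define the *posterior volume*

$$v=\big(\det\operatorname{Cov}(Z\mid\ell^{m-1})\big)^{1/2}.$$

**Proposition 1** (Volume criterion). *Let the plant be cycle-free and $\eta\in[1,2]$. Suppose that for each $k\in[1:n]$ there are constants $c$ and $\theta_k$ such that*

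$$\mathbb E\,v^{\eta/k}\le c^{\,j+1}m^c\,\theta_k^m \tag{1}$$

*in every $(k,m,j)$-experiment, and $|\lambda_1\cdots\lambda_k|^{\eta/k}\theta_k<1$. Then the rule is $\eta$-stable.*

*Proof.* **Step 1 (Block length).** For each $q\ge1$, the map $z\mapsto z^q$ is injective and has nonzero derivative on the spectrum of $A_u$. Hence $A_u$ is a polynomial in $A_u^q$, and $(A_u^q,C_u)$ is observable. The rows $C_uA_u^t$ therefore span $\mathbb R^n$ when $t$ ranges over any $n$-term arithmetic progression.

We now use a known device for bounding the zeros of a linear recurrence. By Szemerédi's theorem [17], for any $\epsilon>0$ and all large $m$, every subset of $[0:m-1]$ with more than $\epsilon m$ elements contains an $n$-term progression. There are finitely many such progressions, so there is $\delta=\delta(m)>0$ such that every unit vector $x$ satisfies

$$|C_uA_u^tx|\ge\delta\quad\text{for all but at most }\epsilon m\text{ times }t\in[0:m-1]. \tag{2}$$

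The exterior powers satisfy $\|\wedge^kA_u^m\|^{1/m}\to|\lambda_1\cdots\lambda_k|$. By (1), we can fix a small $\epsilon$ and then a large $m$ such that (2) holds and

$$2\,\|\wedge^kA_u^m\|^{\eta/k}\;\mathbb E\,v^{\eta/k}\le1/8 \tag{3}$$

in every $(k,m,\epsilon m)$-experiment with $k\le n$. Below, $\Gamma$ denotes constants that may depend on $m$ and the model, but not on time or history.

**Step 2 (One block).** Let $t_0$ be a multiple of $m$ and condition on $\ell^{t_0-1}$. Under this conditioning, set

$$\omega^2=1+\operatorname{tr}\operatorname{Cov}(X^s_{t_0}),\qquad P=\operatorname{Cov}(X^u_{t_0})+\omega^2I .$$

Let $s_1^2\ge\dots\ge s_n^2$ be the eigenvalues of $P$. Put $s_{n+1}=\omega$ and $d_k(P)=(s_1\cdots s_k)^{\eta/k}$. The function $d_k$ is monotone in the semidefinite order. Primes denote the same quantities at time $t_0+m$.

Since $A_u$ is invertible, the law of total covariance gives $\mathbb EP'\preceq\Gamma A_u^mP(A_u^m)^\top$. Every index string of the block has probability at least $(eN)^{-m}$, so on every string

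$$d_k(P')\le\Gamma\,d_k(P). \tag{4}$$

We claim that there is $\kappa>0$ such that, for every $k\in[1:n]$,

$$s_{k+1}\le\kappa s_k\quad\Longrightarrow\quad\mathbb E\,d_k(P')\le d_k(P)/4. \tag{5}$$

Otherwise, for some $k$, there is a sequence of times and histories with $s_{k+1}/s_k\to0$ along which the conclusion fails.

Write the projection of the centered $X^u_{t_0}$ onto the top $k$ eigenvectors of $P$ as $SZ$. Here $Z$ has identity covariance, and $S$ has orthogonal columns of lengths $(s_i^2-\omega^2)^{1/2}$, which eventually lie in $[s_i/2,s_i]$. After centering,

$$Y_{t_0+t}=C_uA_u^tSZ+E_t,\qquad X^u_{t_0+m}=LZ+E,\qquad L=A_u^mS,$$

where $E_t$ and $E$ have $L^2$ norms at most $\Gamma s_{k+1}$. By (2), applied to the top eigenvector, $|C_uA_u^tS|\ge\delta s_1/2$ at all but $\epsilon m$ times.

Standardize the $m$ outputs. Pass to a subsequence along which the exceptional times are fixed and the joint law of $Z$ and the outputs converges weakly. By Assertion 1(a,c), the moments converge and the limit is a $(k,m,\epsilon m)$-experiment.

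Each limiting output has a PDF, so cell boundaries are null sets. Each limiting predictive law is log-concave, so its quantiles are unique. Induction on $t$ now shows that the thresholds, the string probabilities and the posterior covariances $\Sigma$ of $Z$ converge to those of the limiting experiment.

We have $P'\preceq2(L\Sigma L^\top+\Gamma s_{k+1}^2I)$ on every string. The product of the top $k$ eigenvalues of the matrix in parentheses equals

$$\det(L^\top L)\,\det\!\big(\Sigma+\Gamma s_{k+1}^2(L^\top L)^{-1}\big).$$

Moreover, $(L^\top L)^{-1}\preceq\Gamma s_k^{-2}I$ and $\det(L^\top L)^{1/2}\le\|\wedge^kA_u^m\|\,s_1\cdots s_k$. Thus (3) gives $\limsup\mathbb E\,d_k(P')/d_k(P)\le1/8$. This contradiction proves (5).

**Step 3 (Combining the dimensions).** We use a weighting in the manner of Eskin, Margulis and Mozes [18]. For $b>1/\kappa$, define

$$F_k=\prod_{i=1}^k(b^is_i)^{\eta/k}\quad(k\in[1:n+1]),\qquad F=\sum_{k=1}^nF_k .$$

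If $s_{k+1}>\kappa s_k$, then $F_{k-1}^{k-1}F_{k+1}^{k+1}\ge(b\kappa)^\eta F_k^{2k}$, where the first factor is absent for $k=1$. In that case $F_k\le(b\kappa)^{-\eta/(2n)}(F+F_{n+1})$. Also $F_{n+1}\le F+(b^{n+1}\omega)^\eta$.

Apply (4) to these $k$ and (5) to the others. For large $b$ we obtain

$$\mathbb EF'\le F/2+\Gamma\omega^\eta .$$

The unconditional mean of $\omega^2$ is bounded because $A_s$ is stable. Hence the unconditional mean of $F$, and so of $s_1^\eta$, is bounded over all blocks. Within a block, Jensen's inequality gives $\mathbb E[|X_t-\hat X_t|^\eta\mid\ell^{t_0-1}]\le\Gamma s_1^\eta$. ∎

### B. Cuts Through the Centroid

We write $\operatorname{mad}(Y)=\mathbb E|Y-\mathbb EY|$.

**Lemma 1** (Cuts on the line). *Let $Y$ have a log-concave PDF. Split the line at $\mathbb EY$ into sides $\pm$ of probabilities $p_\pm$. Then*

$$p_\pm\operatorname{mad}(Y\mid\pm)\le\frac{\operatorname{mad}(Y)}e,\qquad\sum_\pm p_\pm\operatorname{Var}(Y\mid\pm)\le\frac{\operatorname{Var}Y}2,\qquad\operatorname{Var}Y\le e\operatorname{mad}(Y)^2 .$$

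*Proof.* Take $\mathbb EY=0$. Given a side, $|Y|$ has mean $a_\pm=\operatorname{mad}(Y)/(2p_\pm)$ and a log-concave survival function $S$ with $S(0)=1$. The difference $S(y)-e^{-y/a_\pm}$ integrates to zero and changes sign at most once, from positive to negative. Hence

$$\operatorname{mad}(Y\mid\pm)=2\int_{a_\pm}^\infty S\le\frac{2a_\pm}e,\qquad\mathbb E[Y^2\mid\pm]=\int_0^\infty2yS\le2a_\pm^2 .$$

The first inequality gives the first claim. The second gives the other two, using $p_\pm\ge1/e$ for the last. ∎

In the plane, Thm. 1 requires the expected area to decay at rate $e^{-1/2}=0.606\ldots$ per cut. Grünbaum's inequality alone gives $1-1/e=0.632\ldots$. The next lemma closes this gap.

**Lemma 2** (Cuts in the plane). *Let $f$ be a log-concave PDF on $\mathbb R^2$ with differential entropy $h$. Let a line through its centroid split it into parts with probabilities $p_\pm$ and conditional differential entropies $h_\pm$. Then*

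$$p_+^9e^{h_+}+p_-^9e^{h_-}\le e^{-9/2}e^h .$$

*Proof.* Write $f=e^{-\varphi}$. We may assume that $\varphi$ is smooth, with Hessian bounded above and below by positive multiples of $I$. To see this, convolve $f$ with a narrow Gaussian, multiply by a wide one, and normalize. These approximations converge almost everywhere under a common exponential envelope, so the centroid and all quantities in the statement converge.

Use coordinates $(x,y)$ in which the line is $x=0$. Label the sides so that

$$G=\mathbb E[\varphi\mid+]-\mathbb E[\varphi\mid-]\ge0,$$

and let the side $+$ be $x>0$. Put $p=p_+$. Since $h=\mathbb E\varphi$ and $h_\pm=\mathbb E[\varphi\mid\pm]+\log p_\pm$, it suffices to prove

$$p^{10}e^{(1-p)G}+(1-p)^{10}\le e^{-9/2}. \tag{6}$$

**Step 1 (Entropy of the fibers).** Let $g=e^{-\psi}$ be the marginal PDF of $x$, and let $H(x)$ be the differential entropy of $y$ given $x$. We claim that

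$$H'(x)^2\le\psi''(x). \tag{7}$$

We use the perspective construction that underlies the varentropy bound of [19]. Let $\Lambda(t,x)=\log\int f(x,y)^t\,dy$, so that $H=\Lambda-\Lambda_t$ at $t=1$. For fixed $x_0$, the function $t\varphi(x_0+x/t,\,y/t)$ is jointly convex on $t>0$. Integrating out $y$ shows that

$$\Theta(t,x)=\log t+\Lambda(t,x_0+x/t)$$

is concave. At $(t,x)=(1,0)$,

$$\Theta_{tt}=-1+\operatorname{Var}(\varphi\mid x_0)\ge-1,\qquad\Theta_{xx}=-\psi''(x_0),\qquad\Theta_{tx}=-H'(x_0).$$

The inequality $\Theta_{tx}^2\le\Theta_{tt}\Theta_{xx}$ gives (7).

**Step 2 (An energy bound).** Parametrize each side by $w\in(0,1]$, the conditional probability of lying farther from the line than $x$. On each side define the following functions of $w$, where dots denote derivatives in $w$:

$$J=g/g(0),\qquad\alpha=1-w\dot J/J,\qquad\beta=w\dot H .$$

We have $dw/dx=\mp g/p_\pm$. Hence $\dot J=\pm p_\pm\psi'/g(0)$, and (7) gives

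$$-\ddot J/J=p_\pm^2\psi''/g^2\ge\dot H^2 .$$

So $J$ is positive and concave with $J(1)=1$, which implies $J\ge w$ and $\alpha\ge0$. Furthermore,

$$\frac d{dw}(w\alpha)=\alpha^2-w^2\ddot J/J\ge\alpha^2+\beta^2 .$$

Integrating gives $\int(\alpha^2+\beta^2)\le\alpha(1)$. Here and below, integrals without limits are over $w\in(0,1)$. Since $\alpha_\pm(1)=1\mp p_\pm\psi'(0)/g(0)$, we obtain

$$(1-p)\int(\alpha_+^2+\beta_+^2)+p\int(\alpha_-^2+\beta_-^2)\le1. \tag{8}$$

Let $u=\mathbb E[\varphi\mid x]=\psi+H$. Then $w\dot u=\alpha+\beta-1$ and $\mathbb E[\varphi\mid\pm]=u|_{x=0}-\int w\dot u$. Therefore

$$G=-\int\alpha_++\int(\alpha_-+\beta_--\beta_+). \tag{9}$$

**Step 3 (The centroid condition).** The absolute first moments of the two sides are $p_\pm^2\,g(0)^{-1}\int w/J_\pm$, and they are equal. Since $J_-\ge w$,

$$\int w/J_+\le e^{-r},\qquad r=2\log\frac p{1-p}.$$

Now $\log(w/J_+(w))=-\int_w^1\alpha_+(z)\,dz/z$. Jensen's inequality with respect to the densities $1$ and $2w$ gives, respectively,

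$$\int\alpha_+\ge r,\qquad\int w\alpha_+\ge r-\left(\log2-\tfrac12\right)\ge r-0.2 .$$

The second bound implies $\int\alpha_+^2\ge3[r-0.2]_+^2$, where $[z]_+=\max(z,0)$. Applying Cauchy–Schwarz to (9) and using (8), we find

$$G\le-[r]_++\sqrt{\chi(p)\left(1-3(1-p)[r-0.2]_+^2\right)},\qquad\chi(p)=\frac2p+\frac1{1-p}. \tag{10}$$

**Step 4 (A one-variable estimate).** By Assertion 1(b), $p\in[1/e,1-1/e]$. We claim that

$$G\le6.45-8p\ \text{ on }[1/e,\,0.58],\qquad G\le25.34-40p\ \text{ on }[0.58,\,1-1/e]. \tag{11}$$

For $p\le1/2$ we use $G\le\sqrt\chi$. The function $\sqrt\chi$ is convex, because $\chi$ is log-convex. It is below $2.65$ at $1/e$ and below $2.45$ at $1/2$, so the first bound holds there.

For $p\ge1/2$ we have $\chi\le6$, $r\ge8p-4$ and $3(1-p)\ge1.1$. The first bound then follows from $G\le\sqrt6-r$. For the second, Cauchy–Schwarz gives

$$\sqrt{6(1-1.1z^2)}+4z\le\sqrt{6+16/1.1}<4.54 .$$

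With $z=r-0.2$, (10) yields $G\le5.34-5r$, which proves (11).

Substituting (11) into the left side of (6) gives a function $e^{\phi(p)}+(1-p)^{10}$ on each interval. It is convex: on the first interval $\phi'>10$ and $\phi''>-58$, and on the second $\phi''>0$. It remains to check the endpoints.

| Interval | Left endpoint value | Right endpoint value |
|---|---|---|
| $[1/e,\ 0.58]$ | $<0.0107$ | $<0.0095$ |
| $[0.58,\ 1-1/e]$ | $<0.0108$ | $<0.0105$ |

Since $e^{-9/2}>0.0111$, (6) follows. ∎

### C. Volume Decay

*Proof of stability in Thms. 1 and 2.* We verify (1). Consider a $(k,m,j)$-experiment, and let $c$ denote constants depending only on $k$ and $N$. Let $\mu$ be the product, over the exact times, of the conditional probabilities $\Pr(\ell_t\mid\ell^{t-1})$.

Start with the cube $[-cm,cm]^k$. Intersect it with the slab revealed at each exact time, and call the result $\mathcal K$. Every string has probability at least $(eN)^{-m}$, so by Assertion 1(c) we can choose the cube so that $\Pr(Z\in\mathcal K\mid\ell^{m-1})\ge1/2$. Assertion 1(d) then gives $v\le c\operatorname{vol}\mathcal K$.

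The slabs at an exact time partition $\mathbb R^k$. The running value of $\operatorname{vol}\mathcal K/\mu$ is therefore a martingale, and

$$\mathbb E[v/\mu]\le cm^k,\qquad v\le cm^k . \tag{12}$$

**Equiprobable rule.** Here $\mu\le N^{j-m}$, so $\mathbb Ev\le cm^kN^{j-m}$. For $k\ge2$, Jensen's inequality gives (1) with $\theta_k=N^{-\eta/k}$. For $k=1$, the bound $v^\eta\le(cm)^{\eta-1}v$ gives $\theta_1=1/N$. Prop. 1 thus applies when $M<N$ and $\rho^\eta<N$.

**Sign rule.** We prove (1) with $\eta=2$ and $\theta_k=e^{-1/k}$. Prop. 1 then applies whenever $M<\sqrt e$.

*Case $k=1$.* Apply Lem. 1 at the exact times. At any other time, the posterior mean absolute deviation of $Z$ grows by a factor of at most $2e$. Hence $\mu v\le c^{j+1}e^{-m}$ on every string. By (12),

$$\mathbb Ev^2=\mathbb E[(\mu v)(v/\mu)]\le c^{j+1}m\,e^{-m}.$$

*Case $k=2$.* Follow the running value of $\mu^8e^h$, where $h$ is the posterior entropy of $Z$. At an exact time, Lem. 2 shows that its conditional mean contracts by $e^{-9/2}$. At any other time, the posterior covariance grows by a factor of at most $e$, so $e^h$ grows by a bounded factor by Assertion 1(d). Thus $\mathbb E[\mu^8v]\le c^{j+1}e^{-9m/2}$. Hölder's inequality and (12) give

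$$\mathbb Ev\le\big(\mathbb E[v/\mu]\big)^{8/9}\big(\mathbb E[\mu^8v]\big)^{1/9}\le c^{j+1}m^2e^{-m/2}.$$

*Case $k\ge3$.* By Assertion 1(b), $p_+^3+p_-^3\le e^{-3}+(1-1/e)^3<1/e$ at every cut. Hence $\mathbb E\mu^2\le e^{j-m}$, and

$$\mathbb Ev^{2/3}\le\big(\mathbb E[v/\mu]\big)^{2/3}\big(\mathbb E\mu^2\big)^{1/3}\le c^{j+1}m^ke^{-m/3}.$$

Finally, $\mathbb Ev^{2/k}\le(\mathbb Ev^{2/3})^{3/k}$. ∎

## V. Converse

A run of outputs in the outermost cells bounds a disturbance from one side only. The next result shows that such runs limit the largest eigenvalue.

**Proposition 2.** *Let $W_t$ be nondegenerate Gaussian and $\eta\in[1,2]$. Suppose that the top and bottom cells always have predictive probability at least $q>0$. If $q\rho^\eta\ge1$, then $\mathbb E|X_t-\hat X_t|^\eta\to\infty$.*

*Proof.* Take a real invariant line or plane of $A$ associated with $\lambda_1$. It contains vectors $x_0,x_1,\dots$ with $Ax_{i+1}=x_i$ and $|x_i|\asymp\rho^{-i}$.

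Fix $t$. Call $\ell_{t-i}$ *outward* if it is the top cell and $Cx_i\ge0$, or the bottom cell and $Cx_i<0$. For $m\in[0:t-1]$, let $\mathcal E_m$ be the event that $\ell_{t-m},\dots,\ell_t$ are outward and $\ell_{t-m-1}$ is not. These events are disjoint, and $\Pr(\mathcal E_m)\ge q^{m+2}$.

Decompose $W_{t-m-1}=\zeta\sigma_mx_m+W'$, where $\zeta$ is standard Gaussian and independent of $W'$, and

$$\sigma_m=(x_m^\top\Sigma_W^{-1}x_m)^{-1/2}\asymp\rho^m .$$

On $\mathcal E_m$, increasing $\zeta$ keeps each of the last $m+1$ outputs in its outward cell, so $\ell^t$ does not change. Given $\ell^t$ and all randomness other than $\zeta$, the variable $\zeta$ is therefore Gaussian restricted to a half-line with endpoint $z\in[-\infty,\zeta]$. Its conditional PDF is at most $1+[z]_+\le1+|\zeta|$.

Under this conditioning, $X_t-\hat X_t$ equals $\zeta\sigma_mx_0$ plus a constant. Hence, for positive constants $c$ and $c'$ independent of $t$ and $m$,

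$$\mathbb E\big[|X_t-\hat X_t|^\eta;\mathcal E_m\big]\ge c\rho^{m\eta}\,\mathbb E\big[(1+|\zeta|)^{-\eta};\mathcal E_m\big]\ge c'\frac{(q\rho^\eta)^m}{(m+1)^{\eta/2}} .$$

The last step holds because $|\zeta|$ exceeds a large fixed multiple of $\sqrt{m+1}$ with probability at most $q^{m+2}/2$. Since $\eta\le2$, the sum over $m<t$ diverges as $t\to\infty$. ∎

*Proof of the converses in Thms. 1 and 2.* Apply Prop. 2 with $q=1/e$ for the sign rule and $q=1/N$ for the equiprobable rule.

The necessity of $M<N$ follows from the argument of [2]. Let $\mathcal N_t=\exp\big(\frac2nh(X^u_t\mid\ell^{t-1})\big)$. The entropy-power inequality gives $\mathcal N_{t+1}\ge(M/N)^{2/n}\mathcal N_t+c$ with $c>0$. If $M\ge N$, then $h(X^u_t\mid\ell^t)\to\infty$, so every positive moment of the error diverges. ∎

## VI. Lloyd–Max Control and the Control Cost

In this section the plant need not be cycle-free. We set

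$$\gamma_N=\frac{(N-1)^2}{(N-1)^2+14}.$$

### A. Quantizer Design

We adapt subtractive dithering [20] to an unbounded input. Let $\xi$ be uniform on $(0,1)$ and known at both ends. For a standardized input, place thresholds at $\tau(u_i)$, where

$$\tau(u)=\sqrt6\tan(\pi u),\qquad u_i=\frac{i-1+\xi}{N-1}-\frac12,\qquad i\in[1:N-1].$$

The *dithered rule* applies this quantizer to the standardized innovation, with an independent $\xi_t$ at each time. Its posteriors are also conditioned on the dithers used so far.

**Lemma 3.** *Let $Y$ be log-concave with zero mean and unit variance, and independent of $\xi$. There is a function $Q$ of $\xi$ and the cell index such that $\mathbb E[Q\mid Y]=Y$ and $\mathbb E(Q-Y)^2\le14/(N-1)^2$.*

*Proof.* Let $\Delta=1/(N-1)$. The signed measure $\Delta\sum_i\delta_{u_i}-du$ is the derivative of a sawtooth $S$ whose value at each fixed point is uniform on $(-\Delta/2,\Delta/2)$. Put

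$$Q=\tau'(0)S(0)+\Delta\sum_i\tau'(u_i)\big(\mathbb 1\{Y>\tau(u_i)\}-\mathbb 1\{0>u_i\}\big).$$

For $Y=\tau(u)$, integration by parts gives

$$Q-Y=\tau'(u)S(u)-\int_0^u\tau''S .$$

Over $\xi$, this has mean zero and $L^2$ norm at most

$$\frac\Delta{\sqrt{12}}\big(2\tau'(u)-\tau'(0)\big)=\frac{\pi\Delta}{\sqrt{12}}\left(\sqrt6+\frac{2Y^2}{\sqrt6}\right).$$

Squaring and using $\mathbb EY^4\le9$ gives $\mathbb E(Q-Y)^2\le4\pi^2\Delta^2/3<14\Delta^2$. ∎

### B. Stability and Cost

**Theorem 3** (Lloyd–Max). *The Lloyd–Max rule is mean-square stable if*

$$M^2<\max\{2,\ 1+(N-1)^2/14\},$$

*and in particular if $R\ge\log_2M+2$. The sign rule is mean-square stable if $M<\sqrt2$.*

*Proof.* By Lem. 1, the sign rule multiplies the expected conditional variance of $Y_t$ by at most $D=1/2$. The estimate $\gamma_NQ$ from Lem. 3 has mean squared error at most $1-\gamma_N$. By optimality, the Lloyd–Max rule therefore achieves the factor $D=\min\{1/2,1-\gamma_N\}$. We show that $DM^2<1$ suffices, using a Lyapunov matrix of the type in [21].

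Choose $a<1$ so close to one that $\tilde A=A_u/a$ satisfies $D':=(\det\tilde A)^{-2}>D$. By observability,

$$\Pi=\sum_{i\ge1}(C_u\tilde A^{-i})^\top C_u\tilde A^{-i}\succ0,\qquad\tilde A^\top\Pi\tilde A=\Pi+C_u^\top C_u .$$

Taking determinants gives $1/D'=1+C_u\Pi^{-1}C_u^\top$. Hence $\Pi\succeq\frac{D'}{1-D'}C_u^\top C_u$.

Let $P_t\succeq P_t^+$ be the unconditional error covariances of $X^u_t$ before and after $\ell_t$ is received. The variance of $Y_t-C_uX^u_t$ is bounded and $D'>D$, so the triangle inequality in $L^2$ gives

$$C_uP_t^+C_u^\top\le D'C_uP_tC_u^\top+O(1).$$

It follows that

$$\operatorname{tr}\Pi(P_t-P_t^+)\ge\frac{D'}{1-D'}C_u(P_t-P_t^+)C_u^\top\ge C_uP_t^+C_u^\top-O(1).$$

Therefore

$$\operatorname{tr}\Pi P_{t+1}=a^2\big(\operatorname{tr}\Pi P_t^++C_uP_t^+C_u^\top\big)+O(1)\le a^2\operatorname{tr}\Pi P_t+O(1),$$

and $P_t$ is bounded. Finally, $N\ge4M$ implies the stated condition, because $2M^2-8M+15>0$. ∎

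For the dithered rule, a recursion of the form used in [6], [7] is a true upper bound. Define

$$\mathcal R(P)=P-\gamma_N\frac{PC^\top CP}{CPC^\top+\sigma_V^2},\qquad\bar P_0=\operatorname{Cov}(X_0),\qquad\bar P_{t+1}=A\mathcal R(\bar P_t)A^\top+\Sigma_W .$$

**Theorem 4** (Riccati bound). *Under the dithered rule, $\operatorname{Cov}(X_t-\hat X_t)\preceq\mathcal R(\bar P_t)$ for every $t$.*

*Proof.* Condition on the past indices and dithers, and let $P$ be the conditional covariance of $X_t$. Lem. 3 gives the decoder $Y_t$ plus an error that is uncorrelated with $(X_t,Y_t)$ and has variance at most $14(CPC^\top+\sigma_V^2)/(N-1)^2$. The best linear estimate of $X_t$ from this quantity has error covariance at most $\mathcal R(P)$. The conditional mean does at least as well.

The map $\mathcal R$ is a convex combination of the identity and the Kalman update, so it is monotone and concave. As in [9], Jensen's inequality and induction on $t$ complete the proof. ∎

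*Remark 3* (Control cost). With the optimal linear quadratic gains, completing the squares writes a finite-horizon quadratic cost as the full-information cost plus $\sum_t\operatorname{tr}G_t\operatorname{Cov}(X_t-\hat X_t)$, for fixed matrices $G_t\succeq0$. By Thm. 4 the excess is at most $\sum_t\operatorname{tr}G_t\mathcal R(\bar P_t)$. Some fixed dither sequence also meets this bound.

## VII. Discussion and Future Work

### A. Several Unstable Modes

Thm. 1 gives the best condition for the sign rule that depends on $M$ alone. It does not classify individual plants with $\rho<\sqrt e\le M<2$. For plants with eigenvalue cycles, we have proved stability only for $M<\sqrt2$. The exact stability region of the Lloyd–Max rule for vector plants is also not determined here.

### B. Cost Near the Threshold

Prop. 1 relies on compactness, so Thms. 1 and 2 give no explicit cost. The bound of Thm. 4 is explicit, but it applies to a different rule and needs a larger rate to stay bounded. Explicit bounds up to the thresholds would require a quantitative form of (5).

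### C. Approximate Filters

All our results concern the exact Bayesian filter. They do not cover the finite-dimensional Gaussian approximations of [6], [7], or the particle filter of [8] with finitely many particles. It would be useful to know how accurately the posterior must be represented for the same thresholds to hold.
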